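# Partitioning a matrix into nonsingular principal submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geelen, Iwata and Murota gave an efficient algorithm for splitting the index set of a skew-symmetric matrix into two sets with nonsingular principal submatrices. We show that this partition problem is NP-hard for Hermitian matrices over every field with a nontrivial involution. It is NP-hard even to distinguish matrices that split into two such sets from matrices that do not split into any number of them. The same holds over every field for matrices that differ from a skew-symmetric matrix in one entry. For symmetric matrices in characteristic other than two, we prove NP-hardness when the two sets must have equal size, or size at least a fixed positive power, less than one, of the order. The symmetric problem without a size condition is not settled.

## 1. Introduction

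The matroid partition theorem of Edmonds [6] tells us when the ground set of a matroid is the disjoint union of two bases. The corresponding question for the delta-matroids of Bouchet [2] asks for two complementary feasible sets. It is a special case of the delta-covering problem [4]. When the delta-matroid is represented by a square matrix, it asks for a partition of the index set into two sets with nonsingular principal submatrices.

Geelen, Iwata and Murota [10] solved this problem for skew-symmetric matrices, as an application of their algorithm and minimax theorem for the delta-parity problem. Their method also covers symmetric matrices over finite fields of characteristic two. They left open the partition problem for symmetric matrices in general [10, Section 4.3].

Besides skew-symmetric and symmetric matrices, the Hermitian matrices form a third classical source of delta-matroids. Over the complex numbers they include the real symmetric matrices and, after multiplication by $\sqrt{-1}$, the real skew-symmetric ones. They are therefore the natural setting for a common partition theorem. Over GF(4) they give the quaternary delta-matroids studied by Brijder and Hoogeboom [5].

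Our main result is that the partition problem is NP-hard for Hermitian matrices, over every field with a nontrivial involution. Allowing more parts does not help: the matrices that we construct split either into two parts or not at all. Up to a scalar factor, they differ from skew-symmetric matrices in only two entries. A variant that differs in one entry, and is not Hermitian, gives hardness over every field. For rational matrices, we deduce that the inertia of $A+A^t$ determines the complexity.

We obtain a partial answer for symmetric matrices. In characteristic other than two, the problem is NP-hard if both parts must have at least $|V|^{\varepsilon}$ elements, where $V$ is the index set and $0<\varepsilon<1$ is a fixed rational. It is also NP-hard if the parts must have equal size. For skew-symmetric matrices these size conditions can be handled in randomized polynomial time. We have not been able to remove the size condition, so the question exactly as posed in [10] remains open.

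The proof of the main result rests on two observations. After a skew-symmetric matrix is perturbed in positions $(s,t)$ and $(t,s)$, a nonsingular principal submatrix of odd order must contain a path from $s$ to $t$ in its support graph. Secondly, a four-vertex gadget with zero Pfaffian acts as an edge that matchings can use but this path cannot.

## 2. Preliminaries

Let $A$ be a matrix over a field $K$, with rows and columns indexed by a finite ordered set $V$. We write $A[X,Y]$ for the submatrix with rows $X$ and columns $Y$, and $A[X]$ for $A[X,X]$. The empty matrix is nonsingular. The symbol $\triangle$ denotes symmetric difference, and $E_{st}$ is the matrix whose only nonzero entry is a 1 in position $(s,t)$.

If the zero pattern of $A$ is symmetric, its *support graph* has an edge $uv$ whenever $A_{uv}\ne0$. Nonzero diagonal entries give loops.

### 2.1. Skew-symmetric matrices

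A skew-symmetric matrix $B$ is required to have zero diagonal in every characteristic. We write $\mathrm{pf}(X)$ for the Pfaffian of $B[X]$. It is a signed sum over the perfect matchings of the support graph of $B[X]$, and $\det B[X]=\mathrm{pf}(X)^2$; see [14,15]. Thus $B[X]$ is singular if that graph has no perfect matching, and nonsingular if it has exactly one. For $Y\subseteq X$, the perfect matchings with no edge between $Y$ and $X\setminus Y$ together contribute $\pm\mathrm{pf}(Y)\,\mathrm{pf}(X\setminus Y)$ to $\mathrm{pf}(X)$.

The next lemma is a consequence of Cayley's classical formula for the cofactors of a skew-symmetric matrix. We include the argument.

**Lemma 2.1.** *Let $B$ be skew-symmetric, let $s\ne t$, and let $A=B+\alpha E_{st}+\beta E_{ts}$ with $\alpha+\beta\ne0$. Suppose that $|F|$ is odd. Then $A[F]$ is nonsingular if and only if $s,t\in F$ and both $B[F-s]$ and $B[F-t]$ are nonsingular.*

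**Proof.** If $F$ misses $s$ or $t$, then $A[F]=B[F]$ is singular. Assume $s,t\in F$, and let $C$ be the adjugate of $B[F]$. Since $|F|$ is odd, $C$ is symmetric and has rank at most one. Hence
$$C_{st}^2=C_{ss}C_{tt}=\det B[F-s]\,\det B[F-t].$$
Linearity of the determinant in rows $s$ and $t$ gives
$$\det A[F]=\det B[F]+(\alpha+\beta)C_{st}-\alpha\beta\det B[F-s-t].$$
The two determinants on the right are of odd order, so they vanish. $\square$

### 2.2. Hermitian matrices and delta-matroids

An *involution* of $K$ is an automorphism $x\mapsto\bar x$ whose square is the identity. It is *nontrivial* if it is not itself the identity. A matrix $A$ is *Hermitian* if $A_{vu}=\overline{A_{uv}}$ for all $u,v$. For the trivial involution this means symmetric.

Suppose that $A[Y]$ has an inverse $J$, and put $Z=V\setminus Y$. We define the *pivot* of $A$ on $Y$ by
$$A*Y=\begin{pmatrix}-J& J\,A[Y,Z]\\ A[Z,Y]\,J& A[Z]-A[Z,Y]\,J\,A[Y,Z]\end{pmatrix}.$$
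This is the usual principal pivot with the rows in $Y$ negated. With this choice of signs, pivots of Hermitian matrices are Hermitian.

**Theorem 2.1** (Tucker [16]). *For every $F\subseteq V$, we have $\det(A*Y)[F]=\pm\det A[F\triangle Y]/\det A[Y]$.*

A *delta-matroid* on $V$ is a nonempty family of subsets, called *feasible*, with the following property: for feasible $F,F'$ and $x\in F\triangle F'$, some $y\in F\triangle F'$ makes $F\triangle\{x,y\}$ feasible. Its *twist* by $X$ consists of the sets $F\triangle X$ with $F$ feasible.

Let $\mathbf M(A)$ be the family of sets $F$ with $A[F]$ nonsingular. If $A$ is skew-symmetric or Hermitian, then $\mathbf M(A)$ is a delta-matroid; see [3,5]. Indeed, $(A*F)[F\triangle F']$ is nonsingular, so its row $x$ has a nonzero entry. We take $y=x$ if the diagonal entry is nonzero, and any column with a nonzero entry otherwise. As in [10], the term *linear delta-matroid* is reserved for twists of $\mathbf M(B)$ with $B$ skew-symmetric.

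## 3. The partition problem

A *nonsingular partition* of $A$ is a partition $(F_1,\dots,F_k)$ of $V$ such that every $A[F_i]$ is nonsingular. Empty parts are allowed. The *partition problem* asks whether there is one with $k=2$.

We consider two mutually exclusive properties of a matrix.

(P1) It has a nonsingular partition with two parts.

(P2) It has no nonsingular partition, whatever the number of parts.

We say that it is NP-hard to distinguish (P1) from (P2) in a class of matrices if some polynomial-time map takes satisfiable Boolean formulas to members with (P1), and unsatisfiable formulas to members with (P2).

**Theorem 3.1.** *Let $K$ be a field with a nontrivial involution. It is NP-hard to distinguish* (P1) *from* (P2) *for Hermitian matrices over $K$ with entries in a fixed finite set. Over $\mathbb C$ the entries may be taken from $\{0,1,\pm\sqrt{-1}\}$.*

The same construction shows how little is needed to leave the tractable class of [10].

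**Theorem 3.2.** *Let $K$ be any field. It is NP-hard to distinguish* (P1) *from* (P2) *for $\{0,\pm1\}$-matrices over $K$ that differ from a skew-symmetric matrix in exactly one entry.*

For symmetric matrices we need a condition on the sizes of the parts.

**Theorem 3.3.** *Let $K$ be a field of characteristic other than two, and fix a rational $\varepsilon$ with $0<\varepsilon<1$. For symmetric $\{0,\pm1\}$-matrices over $K$, it is NP-hard to decide*

(1) *whether there is a nonsingular partition $(F_1,F_2)$ with $|F_1|=|F_2|$;*

(2) *whether there is a nonsingular partition $(F_1,F_2)$ with $|F_1|,|F_2|\ge|V|^{\varepsilon}$.*

Over a fixed finite field or number field, a proposed partition can be checked in polynomial time. The corresponding decision problems are then NP-complete. The three theorems are proved in Section 5.

## 4. Applications and related problems

### 4.1. Delta-covering and delta-parity

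The *delta-covering problem* asks for feasible sets $F_1,F_2$ of two delta-matroids on $V$ that maximize $|F_1\triangle F_2|$. In the *delta-parity problem*, the ground set of one delta-matroid is divided into pairs, and we seek a feasible set that splits as few pairs as possible.

The partition problem for $A$ asks whether the delta-covering problem for two copies of $\mathbf M(A)$ has value $|V|$. This in turn is a delta-parity problem on a twist of $\mathbf M(A\oplus A)$; see [10, Section 4.2]. Theorem 3.1 therefore has the following consequences.

**Corollary 4.1.** *Let $K$ be a field with a nontrivial involution.*

(1) *The delta-covering and delta-parity problems are NP-hard for twists of delta-matroids represented by Hermitian matrices over $K$. For delta-covering, the two delta-matroids may be taken equal.*

(2) *For each fixed $k\ge2$, it is NP-hard to decide whether a Hermitian matrix over $K$ has a nonsingular partition with $k$ parts. The same is true if the number of parts is unrestricted.*

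In particular, unless NP $=$ co-NP, no extension of the minimax theorem of [10] to Hermitian matrices over GF(4) or $\mathbb Q(\sqrt{-1})$ can provide polynomially verifiable certificates of optimality.

### 4.2. The symmetric part of a matrix

For an arbitrary rational matrix, the boundary of tractability can be described in terms of $A+A^t$. The tractable side uses projections of linear delta-matroids, which have been treated algorithmically by Kakimura and Takamatsu [12] and by Koana and Wahlström [13].

**Proposition 4.1.** *For rational matrices $A$ such that $A+A^t$ is semidefinite, the partition problem can be solved with a polynomial number of arithmetic operations.*

**Proof.** After negating $A$ if necessary, write $A=B+S$, where $B$ is skew-symmetric and $S$ is symmetric and positive semidefinite. Let $V'$ be a copy of $V$, and consider the skew-symmetric matrix
$$\tilde B=\begin{pmatrix}B&S\\-S&0\end{pmatrix}$$
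on $V\cup V'$.

Let $x$ be a vector supported on $F\subseteq V$. If $Ax$ vanishes on $F$, then $x^tSx=x^tAx=0$, and so $Sx=0$. Thus $Ax$ vanishes on $F$ if and only if $Sx=0$ and $Bx$ vanishes on $F$. In other words, $A[F]$ is nonsingular if and only if the columns of $\tilde B[F\cup V']$ indexed by $F$ are independent. A maximal independent set of columns of a skew-symmetric matrix indexes a nonsingular principal submatrix. Hence $A[F]$ is nonsingular if and only if $\tilde B[F\cup T]$ is nonsingular for some $T\subseteq V'$.

We therefore seek feasible sets $F_1\cup T_1$ and $F_2\cup T_2$ of $\mathbf M(\tilde B)$ such that $(F_1,F_2)$ partitions $V$. These necessarily satisfy $|T_1|+|T_2|\equiv|V|\pmod 2$.

Let $\mathbf M'$ be the delta-matroid on $2|V|$ new elements whose feasible sets are all sets of the same parity as $|V|$. It is linear, because the skew-symmetric matrix with ones above the diagonal has Pfaffian 1 on every even set. Form the direct sum of $\mathbf M(\tilde B)$, the twist of $\mathbf M(\tilde B)$ by $V$, and $\mathbf M'$. Pair the two copies of each element of $V$. Pair the elements of the two copies of $V'$ bijectively with those of $\mathbf M'$. The required sets exist exactly when some feasible set splits no pair, and the algorithm of [10] decides this. $\square$

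**Corollary 4.2.** *Fix integers $a,b\ge0$. Consider the rational matrices $A$ for which $A+A^t$ has exactly $a$ positive and $b$ negative eigenvalues. On this class, the partition problem is solvable with a polynomial number of arithmetic operations if $ab=0$, and is NP-complete otherwise.*

**Proof.** The first case is Proposition 4.1. The matrices constructed for Theorem 3.2 satisfy $A+A^t=E_{st}+E_{ts}$, which gives the case $a=b=1$. Taking a direct sum with a diagonal $\pm1$-matrix increases $a$ and $b$ without changing the answer. $\square$

### 4.3. An unrestricted number of parts

For skew-symmetric and symmetric matrices, (P2) depends only on the support graph. By a *cover* we mean a collection of vertex-disjoint subgraphs that together contain every vertex.

**Proposition 4.2.** *A skew-symmetric or symmetric matrix has a nonsingular partition, with some number of parts, if and only if its support graph has a cover by*

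(1) *edges, in the skew-symmetric case;*

(2) *loops and edges, in the symmetric case in characteristic two;*

(3) *loops, edges and odd cycles, in the symmetric case in any other characteristic.*

**Proof.** Case (1) follows from the Pfaffian expansion, since a single edge is nonsingular.

In the symmetric case, a nonzero term of $\det A[F]$ gives a cover of $F$ by loops, edges and cycles. Even cycles may be replaced by edges. In characteristic two, the terms of a permutation and its inverse cancel unless the two permutations coincide. Loops and edges then suffice. This proves necessity.

Conversely, choose a cover of the stated kind with as many members as possible. No edge in it has loops at both ends, so each edge gives a nonsingular submatrix. No odd cycle in it has a chord or a vertex with a loop. Otherwise, it could be replaced by a shorter odd cycle or a loop, together with at least one edge. The determinant of each odd cycle is therefore twice the product of the entries on its edges. Hence the members of the cover form a nonsingular partition. $\square$

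All three conditions can be tested by matching algorithms [14]. With Corollary 4.1, this classifies the problem with an unrestricted number of parts. It is polynomially solvable for skew-symmetric and symmetric matrices, and NP-hard for Hermitian matrices with respect to any nontrivial involution. In particular, Theorem 3.1 does not extend to the trivial involution unless P $=$ NP.

### 4.4. Parts of prescribed size

The size conditions in Theorem 3.3 do not cause the same difficulty for a skew-symmetric matrix $B$. Let $X$ be a diagonal matrix of indeterminates $x_v$. The formula for the Pfaffian of a sum [15, Section 7.3] gives
$$\mathrm{Pf}(B+XBX)=\sum_{F\subseteq V}\pm\,\mathrm{pf}(F)\,\mathrm{pf}(V\setminus F)\prod_{v\in F}x_v .$$
A nonsingular partition $(F,V\setminus F)$ with $|F|=j$ exists exactly when the homogeneous component of degree $j$ is nonzero. Over $\mathbb Q$ or a finite field, this can be tested in randomized polynomial time by substitution and interpolation, passing to an extension field if necessary. Koana and Wahlström [13] develop this algebraic method for linear delta-matroids in general.

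## 5. The reductions

Let $\Phi$ be a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_n$ and nonempty clauses $C_1,\dots,C_m$. Deciding whether $\Phi$ is satisfiable is NP-complete [8]. By repeating a clause if necessary, we assume that $m$ is odd.

We first encode $\Phi$ in a graph $G=(U,E_0\cup E_1)$ with two kinds of edges. Truth assignments are represented by paths through a chain of cycles, a standard device that appears in Even, Itai and Shamir [7].

The vertex set $U$ consists of

- vertices $x_0,\dots,x_n$;
- a vertex $y_{z,j}$ for each of the $2n$ literals $z$ and each $j=1,\dots,m$;
- a vertex $c_{i,j}$ for each $i=1,\dots,n$ and $j=1,\dots,m$.

For each literal $z$ of the variable $\xi_i$, the set $E_0$ contains the edges of the path
$$P_z=x_{i-1}\,y_{z,1}\,y_{z,2}\cdots y_{z,m}\,x_i .$$
The set $E_1$ contains the edge $c_{1,j}y_{z,j}$ for each $z\in C_j$. It also contains $c_{i,j}y_{z,j}$ for all $i\ge2$, all $j$ and all literals $z$.

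Put $G_0=(U,E_0)$, $s=x_0$ and $t=x_n$. The vertices $s$ and $t$ are nonadjacent and meet no edge of $E_1$. Since $m$ is odd, $|U|=n+1+3nm$ is odd. The graph $G$ is bipartite: give $x_i$, $y_{z,j}$ and $c_{i,j}$ the colours $0$, $j$ and $j+1$ modulo two. Every $s$–$t$ path in $G_0$ has $n(m+1)+1$ vertices, which is an odd number.

**Lemma 5.1.** (1) *If $G_0$ has an $s$–$t$ path $P$ such that $G-V(P)$ has a perfect matching, then $\Phi$ is satisfiable.*

(2) *If $\Phi$ is satisfiable, then there are an induced $s$–$t$ path $P$ of $G_0$ and a perfect matching $N\subseteq E_1$ of $G-V(P)$ such that $|N|=nm$ and $(G_0-V(P))+N$ is a forest.*

**Proof.** (1) For each variable, $P$ contains $P_z$ for exactly one of its two literals. Declare that literal false and the other true. The vertex $c_{1,j}$ is matched to some $y_{z,j}\notin V(P)$ with $z\in C_j$. Thus $C_j$ contains a true literal.

(2) Take a satisfying assignment, and let $P$ be the union of the paths $P_z$ over the false literals. This path is induced in $G_0$. For each $j$, exactly $n$ of the vertices $y_{z,j}$ lie outside $P$. Match $c_{1,j}$ to one of them with $z\in C_j$, and match $c_{2,j},\dots,c_{n,j}$ to the others. Call the resulting matching $N$. Then $(G_0-V(P))+N$ consists of $n$ disjoint paths with pendant vertices attached. $\square$

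It remains to make a matrix distinguish between $E_0$ and $E_1$. We do this in two different ways.

### 5.1. Proof of Theorems 3.1 and 3.2

Replace each edge $e=uv\in E_1$ by a *diamond*. This is a set $D_e=\{p,q,r,w\}$ of four new vertices, together with the seven edges
$$up,\quad pq,\quad pr,\quad qr,\quad qw,\quad rw,\quad wv .$$
Let $\Gamma$ be the resulting graph and $V$ its vertex set. Then $|V|$ is odd, and the induced subgraph $\Gamma[U]$ is $G_0$.

Order $V$ so that $p<q<r<w$ in each diamond. Let $B$ be the skew-symmetric matrix with support graph $\Gamma$ whose nonzero entries above the diagonal all equal 1. Then
$$\mathrm{pf}(D_e)=B_{pq}B_{rw}-B_{pr}B_{qw}+B_{pw}B_{qr}=1-1+0=0. \tag{1}$$
Fix $\alpha,\beta\in K$ with $\alpha+\beta\ne0$, and put
$$A=B+\alpha E_{st}+\beta E_{ts}.$$

**Claim 5.1.** *If $\Phi$ is satisfiable, then $A$ has property* (P1).

**Proof.** Take $P$ and $N$ from Lemma 5.1(2). Put $V(P)$ in $F_1$ and $U\setminus V(P)$ in $F_2$. Divide each diamond $D_e$ as follows:

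- if $e\in N$, put $q,r$ in $F_1$ and $p,w$ in $F_2$;
- if $e\notin N$, put $p,q$ in $F_1$ and $r,w$ in $F_2$.

Consider $\Gamma[F_2]$. For $e=uv\in N$, the only neighbour of $p$ is $u$, and the only neighbour of $w$ is $v$. For $e\notin N$, the only neighbour of $r$ is $w$. These forced edges form a perfect matching of $\Gamma[F_2]$, which is therefore unique. Since $s,t\notin F_2$, the matrix $A[F_2]=B[F_2]$ is nonsingular.

In $\Gamma[F_1]$, the vertex $q$ of each diamond has exactly one neighbour, namely the other vertex of that diamond in $F_1$. Deleting these pairs leaves the induced path $P$, which has an odd number of vertices. Hence $|F_1|$ is odd, and each of $\Gamma[F_1-s]$ and $\Gamma[F_1-t]$ has a unique perfect matching. By Lemma 2.1, $A[F_1]$ is nonsingular. $\square$

For the converse, we show that the way a set meets a diamond usually determines which ends the diamond uses. Let $e=uv\in E_1$. Call $Y\subseteq D_e$ *exceptional* if it is $\{p,q,w\}$ or $\{p,r,w\}$. For every other $Y\subseteq D_e$, define
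$$T(Y)=\begin{cases}\{u\}&\text{if }Y=\{p\}\text{ or }Y=\{p,q,r\},\\ \{v\}&\text{if }Y=\{w\}\text{ or }Y=\{q,r,w\},\\ \{u,v\}&\text{if }Y=\{p,w\}\text{ or }Y=D_e,\\ \emptyset&\text{otherwise.}\end{cases}$$

**Claim 5.2.** *Suppose that $B[X]$ is nonsingular and that $Y=X\cap D_e$ is not exceptional. Then $T(Y)\subseteq X$, the graph $\Gamma[Y\cup T(Y)]$ has a perfect matching, and $B[X\setminus(Y\cup T(Y))]$ is nonsingular.*

**Proof.** The case $Y=\emptyset$ is trivial. The graph $\Gamma[X]$ has a perfect matching, and $q$ and $r$ have no neighbours outside $D_e$. Thus $Y$ is neither $\{q\}$ nor $\{r\}$.

If $Y\ne D_e$, every perfect matching of $\Gamma[X]$ covers $Y$ by the same edges, as listed below.

| $Y$ | Edges covering $Y$ |
|---|---|
| $\{p\}$ | $up$ |
| $\{w\}$ | $wv$ |
| $\{p,w\}$ | $up,\ wv$ |
| any other pair | the edge joining that pair |
| $\{p,q,r\}$ | $up,\ qr$ |
| $\{q,r,w\}$ | $qr,\ wv$ |

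These edges form a perfect matching of $Y\cup T(Y)$. Consequently $T(Y)\subseteq X$ and $\mathrm{pf}(X)=\pm\mathrm{pf}(X\setminus(Y\cup T(Y)))$.

Now let $Y=D_e$. A perfect matching of $\Gamma[X]$ uses both or neither of the edges $up$ and $wv$, because $|D_e|$ is even. The matchings that use neither contribute $\pm\mathrm{pf}(D_e)\,\mathrm{pf}(X\setminus D_e)$ to $\mathrm{pf}(X)$. This is zero by (1). The matchings that use both also contain $qr$. Since $\mathrm{pf}(X)\neq0$, we conclude that $u,v\in X$ and
$$\mathrm{pf}(X)=\pm\mathrm{pf}(X\setminus(D_e\cup\{u,v\})).$$
The edges $up,qr,wv$ form the required perfect matching. $\square$

**Claim 5.3.** *If $A$ has a nonsingular partition with any number of parts, then $\Phi$ is satisfiable.*

**Proof.** Since $|V|$ is odd, some part $F$ has odd size. By Lemma 2.1, $F$ contains $s$ and $t$, and both $B[F-s]$ and $B[F-t]$ are nonsingular. On every other part, $A$ agrees with $B$. Hence $\Gamma-F$ has a perfect matching.

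Put $Y_e=F\cap D_e$ for $e\in E_1$. No $Y_e$ is exceptional, since otherwise $q$ or $r$ would be isolated in $\Gamma-F$.

Apply Claim 5.2 to the diamonds one at a time, starting from $X=F-s$ and deleting $Y_e\cup T(Y_e)$ at each step. As $T(Y_e)\subseteq U$, a deletion does not change the intersection with any other diamond. It follows that the sets $Y_e\cup T(Y_e)$ are pairwise disjoint subsets of $F$, and that each induces a graph with a perfect matching. None of them contains $s$ or $t$. Moreover, $B[R-s]$ is nonsingular, where
$$R=(F\cap U)\setminus\bigcup_{e\in E_1}T(Y_e).$$

If we start from $F-t$ instead, the sets $Y_e$ are the same, and hence so are the sets $T(Y_e)$. Therefore $B[R-t]$ is also nonsingular, for the same set $R$.

Since $R\subseteq U$, there are perfect matchings $N_s$ of $G_0[R-s]$ and $N_t$ of $G_0[R-t]$. In $N_s\triangle N_t$, the vertices $s$ and $t$ have degree one, and all other vertices have degree zero or two. Thus $N_s\triangle N_t$ has a component $P$ that is an $s$–$t$ path of $G_0$. The edges of $N_s$ outside $P$ form a perfect matching of $R\setminus V(P)$.

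Combine these edges with the perfect matchings of $\Gamma-F$ and of the graphs $\Gamma[Y_e\cup T(Y_e)]$. We obtain a perfect matching of $\Gamma-V(P)$. At each diamond, it uses both or neither of the edges $up$ and $wv$. Delete its edges that meet diamonds, and insert $uv$ whenever both $up$ and $wv$ were used. The result is a perfect matching of $G-V(P)$. By Lemma 5.1(1), $\Phi$ is satisfiable. $\square$

The matrix $A$ has order $O(n^2m)$. By Claims 5.1 and 5.3, it has (P1) if $\Phi$ is satisfiable, and (P2) otherwise. Taking $\alpha=1$ and $\beta=0$ proves Theorem 3.2, since $B_{st}=0$.

For Theorem 3.1, choose $\alpha$ with $\bar\alpha\ne\alpha$. Put $\beta=-\bar\alpha$ and $\theta=\alpha+\beta$. Then $\theta\ne0$ and $\bar\theta=-\theta$. The involution fixes the entries of $B$, so $A_{vu}=-\overline{A_{uv}}$ for all $u,v$. Hence $\theta A$ is Hermitian. It has the same nonsingular partitions as $A$, and its entries lie in $\{0,\pm\theta,\theta\alpha,\theta\beta\}$. Over $\mathbb C$, take $\alpha=\sqrt{-1}$ and use the matrix $-\theta A/2$. This proves Theorem 3.1. $\square$

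### 5.2. Proof of Theorem 3.3

Assume that the characteristic of $K$ is not two. The diamond cannot be used for symmetric matrices, because its triangles would be nonsingular. We replace the edges of $E_1$ by long paths instead, and use the size condition to keep the $s$–$t$ path out of them.

Put
$$h=n(m+1)+1+2(|E_1|-nm).$$
Since the clauses are nonempty, $|E_1|\ge m+2n(n-1)m\ge nm$, and so $h\ge3$. Let $L\ge2h$ be an even integer of polynomial size.

Subdivide each edge of $E_1$ by $L$ new vertices. Add a new $s$–$t$ path whose set $W$ of inner vertices has size $L$. Call the resulting graph $\Gamma'$. Let $V'$ be its vertex set and $S$ its adjacency matrix over $K$. The number $\nu=|V'|$ is odd and exceeds $4h$. The graph $\Gamma'-W$ is bipartite, because $G$ is bipartite and $L$ is even.

We use two elementary facts about adjacency matrices. The determinant for an odd cycle is 2. The determinant for a forest is $\pm1$ if the forest has a perfect matching, and zero otherwise.

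**Claim 5.4.** *If $\Phi$ is satisfiable, then $S$ has a nonsingular partition $(X,V'\setminus X)$ with $|X\triangle W|=h$.*

**Proof.** Take $P$ and $N$ from Lemma 5.1(2). Let $X$ consist of $W$, of $V(P)$, and of the third and fourth subdivision vertices of each edge in $E_1\setminus N$. Then $|X\triangle W|=h$. Since $L\ge6$, the graph $\Gamma'[X]$ is the disjoint union of an odd cycle and some single edges. Thus $\det S[X]=\pm2\ne0$.

The graph $\Gamma'-X$ is obtained from the forest $(G_0-V(P))+N$ as follows. Each edge of $N$ is subdivided by $L$ vertices. Each edge of $E_1\setminus N$ contributes two paths, with $2$ and $L-4$ vertices, and each of these paths is joined to the rest of the graph by at most one edge. Hence $\Gamma'-X$ is a forest. It has a perfect matching because $L$ is even, so $S[V'\setminus X]$ is nonsingular. $\square$

**Claim 5.5.** *If $S$ has a nonsingular partition $(X,V'\setminus X)$ with $|X\triangle W|\le h$, then $\Phi$ is satisfiable.*

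**Proof.** Take a nonzero term in each of the two determinants, and replace even cycles by edges. This gives a cover of $\Gamma'$ by edges and odd cycles, each contained in one part. As $\nu$ is odd, the cover includes an odd cycle $Z$.

Every odd cycle of $\Gamma'$ meets $W$. Since the vertices of $W$ have degree two, it contains the whole new $s$–$t$ path. Thus $Z$ is the only cycle in the cover, and $\Gamma'-V(Z)$ has a perfect matching.

We have $|W\setminus X|\le h<L$, so $W$ meets $X$. Hence $V(Z)\subseteq X$. We also have $|X\setminus W|\le h<L$, so $Z$ traverses no subdivided edge of $E_1$. Therefore $P=Z-W$ is an $s$–$t$ path of $G_0$.

On each subdivided edge, the perfect matching of $\Gamma'-V(Z)$ uses both end edges or neither, because $L$ is even. It thus yields a perfect matching of $G-V(P)$. By Lemma 5.1(1), $\Phi$ is satisfiable. $\square$

We next turn $|X\triangle W|$ into the size of a part. The matrix $S[W]$ is the adjacency matrix of a path with an even number of vertices. It is nonsingular, and its inverse is a $\{0,\pm1\}$-matrix with zero diagonal. The only edges leaving $W$ join its two ends to $s$ and $t$, and $S_{st}=0$. It follows that $S'=S*W$ is a symmetric $\{0,\pm1\}$-matrix.

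By Theorem 2.1, $(F,V'\setminus F)$ is a nonsingular partition of $S'$ if and only if $X=F\triangle W$ and its complement form a nonsingular partition of $S$. Claims 5.4 and 5.5 now give the following statements.

(a) If $\Phi$ is satisfiable, then $S'$ has such a partition with $|F|=h$.

(b) If $S'$ has such a partition with $|F|\le h$, then $\Phi$ is satisfiable.

Let $\rho\ge\nu-2h$ be odd. Let $A$ be the direct sum of $S'$ and the adjacency matrix of a cycle on a set $Q$ of $\rho$ new vertices. Its index set is $V=V'\cup Q$.

**Claim 5.6.** *The formula $\Phi$ is satisfiable if and only if $A$ has a nonsingular partition into two parts, each of size at least $\nu-h$.*

**Proof.** If $\Phi$ is satisfiable, take $F$ as in (a). The parts $F\cup Q$ and $V'\setminus F$ have sizes $h+\rho\ge\nu-h$ and $\nu-h$, and both give nonsingular submatrices.

Conversely, take a partition as in the claim. One part meets $Q$ in a set of odd size. That set must be all of $Q$, since a proper odd subset induces a forest with no perfect matching. The parts are therefore $F\cup Q$ and $V'\setminus F$ for some $F\subseteq V'$. From $|V'\setminus F|\ge\nu-h$ we get $|F|\le h$, and (b) applies. $\square$

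For Theorem 3.3(1), take $L=2h$ and $\rho=\nu-2h$. Then $|V|=2(\nu-h)$, so the size condition of Claim 5.6 says that the parts have equal size.

For Theorem 3.3(2), put $d=\nu-h$ and consider the interval
$$\bigl((d-1)^{1/\varepsilon},\ d^{1/\varepsilon}\bigr].$$
Since $\varepsilon<1$, this interval has length at least two and lies above $2d$ once $d$ exceeds a constant depending on $\varepsilon$. We ensure this by increasing $L$ if necessary. Choose an even integer $\mu$ in the interval, and put $\rho=\mu-\nu$. Then $\rho$ is odd, $\rho\ge\nu-2h$, and $|V|=\mu$ is polynomially bounded. As $d-1<|V|^{\varepsilon}\le d$, a part has at least $|V|^{\varepsilon}$ elements exactly when it has at least $\nu-h$ elements. Claim 5.6 completes the proof. $\square$

## 6. Related work

For an arbitrary square matrix $A$, the partition problem asks for two disjoint common bases of the column matroid of $(I\ A)$ and a partition matroid. Bérczi and Schwarcz [1] proved that packing common bases is hard in general. Hörsch, Kaiser and Kriesell [11] proved hardness for a graphic matroid and a partition matroid. Those results impose no symmetry on a representing matrix.

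For skew-symmetric matrices, Geelen and Iwata [9] give an exact formula for the largest symmetric difference of two feasible sets. Wang and Yan [18] recently disproved a simpler formula conjectured by Bouchet.

The diamond of Section 5.1 contains the delta-matroid of even subsets of a three-element set. The polytope of this delta-matroid is the basic obstruction to unimodular triangulation discussed by Vallée [17]. A triangle with zero diagonal behaves differently in a symmetric matrix, as Proposition 4.2 shows. This leads us to the following question.

*Let $A$ be symmetric over a field of characteristic other than two. Suppose that $A[X,Y]$ and $A[V\setminus X,V\setminus Y]$ are square and nonsingular for some $X,Y\subseteq V$. Can we always take $X=Y$?*

The hypothesis says that the columns of $(I\ A)$ split into two bases, which can be tested by matroid partition [6]. A positive answer would make the symmetric problem of [10] decidable in polynomial time. It would also show that, unless P $=$ NP, the size conditions in Theorem 3.3 cannot be dropped.
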